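# A short proof of existence and asymptotic equivalence for maximum penalised likelihood in factor analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a factor analysis model may have no maximiser with positive error variances, a situation called a Heywood case. Sterzinger, Kosmidis and Moustaki (2025) give conditions on a penalty under which i) the penalised likelihood has such a maximiser, and ii) that maximiser is consistent and $\sqrt n$-equivalent to the maximum likelihood estimator. We give short, self-contained proofs of these results. After an affine transformation, the penalised log-likelihood is a sum of nonnegative terms: one for each eigenvalue of the model covariance matrix relative to the sample covariance matrix, and one for the penalty. A bound on the sum is therefore a bound on each term. Existence and consistency each follow in one paragraph, and a single Taylor expansion then gives the distance between the two estimators.

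## 1 Introduction

Maximum likelihood (ML) estimation in exploratory factor analysis often drives an error variance to zero (Jöreskog, 1967). Akaike (1987) and Hirose et al. (2011) proposed penalties to prevent such Heywood cases, and Sterzinger et al. (2025) supplied a theory for maximum penalised likelihood (MPL) estimation with a general penalty. Their principal result, Theorem 4.1, guarantees that MPL estimates exist. Their Theorems 5.1 and 5.2 give consistency and asymptotic equivalence to ML estimation. We know of no proofs other than those in their supplementary material.

Those proofs use separate tools for the three results. Existence passes through two abstract theorems and an analysis of three kinds of sequences, with the necessary properties of the likelihood taken from Burg et al. (1982). Consistency rests on two matrix inequalities of Kano (1983). Asymptotic equivalence uses a general perturbation theorem, proved by a row-by-row mean value argument, and explicit second derivatives of the log-likelihood. It also needs existence and consistency of the ML estimator, which are obtained from Kano (1986) through a second parameter space, the orthogonal Procrustes theorem and Weyl's inequality.

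This paper proves all three theorems without those intermediate results. One lemma, with a three-line proof, bounds the model covariance matrix on both sides and the penalty from below. With a fixed constant, the lemma gives existence with no case analysis. As the constant tends to zero, it gives consistency. With zero penalty, it locates the ML estimator. No result from the factor analysis literature is invoked. Beyond linear algebra and calculus, including the inverse function theorem, we use only the fact that a continuously differentiable map cannot raise dimension, and only for Theorem 5.2.

The ingredients have precedents. The eigenvalue form of the likelihood discrepancy is classical (see, for example, Swain, 1975). The original existence proof is also a compactness argument, and Wang et al. (2024) use compact level sets for a related factor analysis criterion. Comparing the criterion with its value at the true parameter is the device of Kano (1983), which Sterzinger et al. (2025) follow; see also Gill (1976) and Shapiro (1984) on consistency. Setting quadratic growth against a Lipschitz perturbation is a standard idea in optimisation (Bonnans and Shapiro, 2000, Proposition 4.32). The rank argument in Lemma 2 is of a kind that goes back to Anderson and Rubin (1956). Our contribution is the short route through these ideas.

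Sections 2 and 3 set out the model and the decomposition of the criterion. Sections 4 and 5 state the theorems, numbered as in Sterzinger et al. (2025). Section 6 treats soft penalties, and Section 7 concludes. Complete proofs follow the references.

## 2 Exploratory factor analysis

With $p$ observed variables and $q<p$ factors, the parameter is $\theta=(\Lambda,\Psi)$. Here $\Lambda$ is a real $p\times q$ matrix and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$ has all $\psi_j>0$. These pairs form an open convex set $\Theta\subset\mathbb R^{p(q+1)}$. We write $\partial\Theta$ for the points of $\mathbb R^{p(q+1)}$ at which some $\psi_j$ is zero.

Let $\Sigma(\theta)=\Lambda\Lambda^\top+\Psi$. For $n$ observations with positive definite sample covariance matrix $S$, the Gaussian profile log-likelihood is, up to a constant,

$$
\ell(\theta;S)=-\frac n2\left[\log\det\Sigma(\theta)+\operatorname{tr}\{\Sigma(\theta)^{-1}S\}\right].
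$$

We use Euclidean and Frobenius norms, which loses nothing because $p$ and $q$ are fixed. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $O(q)$ is the group of orthogonal $q\times q$ matrices.

## 3 Maximum penalised likelihood

An MPL estimate $\tilde\theta$ is a maximiser of $\ell^*(\theta;S)=\ell(\theta;S)+P^*(\theta)$, where $P^*$ is a real-valued penalty. An ML estimate $\hat\theta$ is a maximiser of $\ell$.

For positive definite $\Sigma$, let $\gamma_1,\dots,\gamma_p$ be the eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$. Their product is $\det\Sigma/\det S$, and their reciprocals sum to $\operatorname{tr}(\Sigma^{-1}S)$. Hence

$$
F(S,\Sigma):=\log\frac{\det\Sigma}{\det S}+\operatorname{tr}(\Sigma^{-1}S)-p=\sum_{j=1}^p\varphi(\gamma_j),
\qquad \varphi(\gamma)=\log\gamma+\frac1\gamma-1. \tag{1}
$$

If $P^*\le0$, then $-2\ell^*/n$ differs only by a constant from

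$$
\varphi(\gamma_1)+\dots+\varphi(\gamma_p)+\frac2n|P^*(\theta)|. \tag{2}
$$

We have $\varphi(1)=0$ and $\varphi'(\gamma)=(\gamma-1)/\gamma^2$, and $\varphi$ tends to infinity at both ends of $(0,\infty)$. So $\varphi\ge0$ and, for every $t\ge0$,

$$
\{\gamma:\varphi(\gamma)\le t\}=[a(t),b(t)]\subset(0,\infty),
\qquad\text{with } a(t),\,b(t)\to1\text{ as }t\to0. \tag{3}
$$

## 4 Existence of maximum penalised likelihood estimates

**Theorem 4.1.** *Let $S$ have full rank, and suppose that*

- *E1) $P^*$ is continuous on $\Theta$;*
- *E2) $\sup_\Theta P^*<\infty$; and*
- *E3) $P^*(\theta(r))\to-\infty$ whenever a sequence $\theta(r)\in\Theta$ converges to a point of $\partial\Theta$ and the smallest eigenvalue $\lambda_{\min}(\Sigma(\theta(r)))$ has a positive limit.*

*Then $\ell^*(\cdot\,;S)$ attains its supremum on $\Theta$.*

Section S1.1 gives the proof.

The penalties of Akaike (1987) and Hirose et al. (2011) have the form

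$$
P^*(\theta)=-c_n\sum_{j=1}^p\frac{A_j}{\psi_j},\qquad c_n>0, \tag{4}
$$

with $A_j=\Sigma_{jj}(\theta)-\psi_j$ and $A_j=S_{jj}$, respectively. Both are continuous and nonpositive. Along a sequence as in E3), some $\psi_j$ tends to zero. The corresponding $A_j$ has a positive limit, because $\Sigma_{jj}\ge\lambda_{\min}(\Sigma)$ and $S_{jj}>0$. The theorem therefore applies to both penalties.

## 5 Asymptotics for maximum penalised likelihood

### 5.1 Consistency

Fix $\theta_0=(\Lambda_0,\Psi_0)\in\Theta$ and put $\Sigma_0=\Sigma(\theta_0)$. Following Kano (1983), call the model *strongly identifiable* if each $\epsilon>0$ admits an $\eta>0$ such that, for all $\theta\in\Theta$ with $\|\Sigma(\theta)-\Sigma_0\|<\eta$,

$$
\|\Lambda(\theta)Q-\Lambda_0\|<\epsilon\ \text{ for some }Q\in O(q),
\qquad\text{and}\qquad\|\Psi(\theta)-\Psi_0\|<\epsilon. \tag{5}
$$

**Theorem 5.1.** *Suppose that*

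- *C1) strong identifiability holds;*
- *C2) an MPL estimate exists; and*
- *C3) $P^*\le0$ on $\Theta$.*

*Then each $\epsilon>0$ admits a $\delta>0$ such that every MPL estimate satisfies (5) whenever $\|S-\Sigma_0\|<\delta$ and $|P^*(\theta_0)|/n<\delta$.*

Section S1.2 gives the proof, in which $\delta$ depends on neither $n$ nor the penalty. Thus, if $S\to\Sigma_0$ and $P^*(\theta_0)/n\to0$ in probability or almost surely, the MPL estimator is consistent up to rotation in the same sense.

### 5.2 $\sqrt n$-consistency and asymptotic distribution

As in Sterzinger et al. (2025), $\theta$ now ranges over a restricted parameter space $\bar\Theta\subseteq\mathbb R^d$, which is mapped into $\Theta$ by $g(\theta)=(\Lambda(\theta),\Psi(\theta))$. The restriction is assumed to *cover* the model: for every $(\Lambda,\Psi)\in\Theta$ there are $\theta\in\bar\Theta$ and $Q\in O(q)$ with $g(\theta)=(\Lambda Q,\Psi)$.

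We make explicit two conventions of the original proof. The point $\theta_0$ is interior to $\bar\Theta$, as stated in Theorem A7 of that supplement. The map $g$ is continuously differentiable on an open set containing $\bar\Theta$; the original proof differentiates the parameterisation twice.

Call $\theta$ and $\theta'$ *equivalent* if $g(\theta')=(\Lambda(\theta)Q,\Psi(\theta))$ for some $Q\in O(q)$. We take $(\Lambda_0,\Psi_0)=g(\theta_0)$, since a fixed rotation of $\Lambda_0$ can be absorbed into $Q_1$ and $Q_2$ below.

**Theorem 5.2.** *Suppose that*

- *N1) $S\to\Sigma_0=\Sigma(\theta_0)$ in probability;*
- *N2) strong identifiability holds in $\bar\Theta$, and the derivative $J$ of $\theta\mapsto\Sigma(\theta)$ at $\theta_0$ is injective;*
- *N3) an MPL estimate exists in $\bar\Theta$; and*
- *N4) $P^*=c_nP$ with $0<c_n=o_p(\sqrt n)$, where $P\le0$ is a deterministic, continuously differentiable function on $\bar\Theta$ that takes equal values at equivalent points.*

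*Then an ML estimate exists with probability tending to one. For any ML and MPL estimates $\hat\theta$ and $\tilde\theta$, there are sequences $Q_1,Q_2\in O(q)$ such that $\Lambda(\tilde\theta)Q_1\to\Lambda_0$ and $\Psi(\tilde\theta)\to\Psi_0$ in probability, and*

$$
\|\Lambda(\tilde\theta)Q_1-\Lambda(\hat\theta)Q_2\|+\|\Psi(\tilde\theta)-\Psi(\hat\theta)\|=O_p(c_n/n)=o_p(n^{-1/2}). \tag{6}
$$

Section S1.3 gives the proof. It also covers the variant in which N2) is replaced by

- N2\*) $J$ is injective, and $\Sigma(\theta)\to\Sigma_0$ with $\theta\in\bar\Theta$ forces $\theta\to\theta_0$.

In that case $\tilde\theta\to\theta_0$ in probability and $\sqrt n\,\|\tilde\theta-\hat\theta\|=o_p(1)$. By Slutsky's lemma, any limiting distribution of $\sqrt n(\hat\theta-\theta_0)$, normal or otherwise, is then shared by $\sqrt n(\tilde\theta-\theta_0)$.

## 6 Soft penalisation

Sterzinger et al. (2025) recommend the penalties (4) with $c_n=\sqrt{2/n}$. For that choice, (6) puts the MPL estimator within $O_p(n^{-3/2})$ of the ML estimator.

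The penalty of Hirose et al. (2011) depends on $S$, so it is not deterministic as N4) asks. Our proof, however, uses that assumption only to bound $|P(\theta_0)|$ and the Lipschitz constant of $P$ on a fixed ball. For this penalty both bounds hold uniformly over $S$ near $\Sigma_0$, so (6) still applies.

## 7 Concluding remarks

Each theorem reflects one property of the scalar function $\varphi$. Its divergence at zero and infinity gives existence. The uniqueness of its zero gives consistency. Its positive second derivative at that zero gives the rate in (6).

The proofs also allow weaker conditions on the penalty. Upper semicontinuity can replace continuity in E1), and Lipschitz continuity near $\theta_0$ can replace differentiability in N4). As in the original results, the asymptotic statements require the limit of $S$ to belong to the model.

## Supplementary material

## S1 Proofs

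### S1.1 Existence

The following lemma holds in any parameterisation with $\Sigma(\theta)$ positive definite, so it applies to both $\Theta$ and $\bar\Theta$.

**Lemma 1.** *Let $P^*\le0$. Fix a parameter value $\theta^\circ$ and put $t=F(S,\Sigma(\theta^\circ))+2|P^*(\theta^\circ)|/n$. If $\ell^*(\theta;S)\ge\ell^*(\theta^\circ;S)$, then*

$$
a(t)\,S\preceq\Sigma(\theta)\preceq b(t)\,S
\qquad\text{and}\qquad P^*(\theta)\ge-nt/2 .
$$

*Proof.* At $\theta$ the sum (2) is at most $t$, and hence so is each of its nonnegative terms. The last term gives the bound on $P^*$. By (3), the other terms put every eigenvalue of $S^{-1/2}\Sigma(\theta)S^{-1/2}$ in $[a(t),b(t)]$. $\square$

*Proof of Theorem 4.1.* By E2) we may subtract a constant and assume $P^*\le0$. Fix $\theta^\circ\in\Theta$ and apply Lemma 1 on the nonempty set

$$
K=\{\theta\in\Theta:\ell^*(\theta;S)\ge\ell^*(\theta^\circ;S)\}.
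$$

This set is bounded, because $\|\Lambda\|^2+\sum_j\psi_j=\operatorname{tr}\Sigma(\theta)\le b(t)\operatorname{tr}S$ on $K$. Along any convergent sequence in $K$, the penalty stays at least $-nt/2$, while $\lambda_{\min}(\Sigma)$ tends to a limit of at least $a(t)\lambda_{\min}(S)>0$. By E3), the limit of the sequence is not in $\partial\Theta$. It is therefore in $\Theta$, and by E1) it is in $K$. So $K$ is compact, and the continuous function $\ell^*$ has a maximiser over $K$. By the definition of $K$, this is a maximiser over $\Theta$. $\square$

### S1.2 Consistency

*Proof of Theorem 5.1.* Apply Lemma 1 with $\theta^\circ=\theta_0$. If $S\to\Sigma_0$ and $P^*(\theta_0)/n\to0$, then $t\to F(\Sigma_0,\Sigma_0)=0$. By (3), both $a(t)S$ and $b(t)S$ then tend to $\Sigma_0$, so

$$
\sup\left\{\|\Sigma(\theta)-\Sigma_0\|:\ \ell^*(\theta;S)\ge\ell^*(\theta_0;S)\right\}\to0. \tag{S1}
$$

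The bounds depend on $n$ and $P^*$ only through $P^*(\theta_0)/n$. Every MPL estimate belongs to the set in (S1), and C1) gives (5). $\square$

### S1.3 $\sqrt n$-consistency

Rotating an estimate towards $\Lambda_0$ may take it outside the restricted parameter space. The next lemma deals with this point, and is not needed under N2\*).

**Lemma 2.** *Assume N2), and let $B\subseteq\bar\Theta$ be a ball centred at $\theta_0$. Every $\theta\in\bar\Theta$ with $\Sigma(\theta)$ close enough to $\Sigma_0$ is equivalent to a point of $B$.*

*Proof.* First, $\Lambda_0$ has rank $q$. Otherwise $\Lambda_0z=0$ for a unit vector $z$. With $e_1$ the first coordinate vector and $s>0$ small, the point $(\Lambda_0+se_1z^\top,\ \Psi_0-s^2e_1e_1^\top)$ of $\Theta$ would have covariance matrix $\Sigma_0$ but different error variances. As $\bar\Theta$ covers the model, this contradicts strong identifiability.

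Now consider $H(\theta,Q)=(\Lambda(\theta)Q,\Psi(\theta))$ for $Q\in O(q)$. Its derivative at $(\theta_0,I_q)$ sends $(v,A)$, with $A$ skew-symmetric, to $g'(\theta_0)v+(\Lambda_0A,0)$. If this vanishes, then $Jv=0$, because the covariance matrix at $H(\theta,Q)$ is $\Sigma(\theta)$. Hence $v=0$, so $\Lambda_0A=0$ and $A=0$. The derivative is thus injective.

A continuously differentiable map from a manifold of dimension less than $N$ into $\mathbb R^N$ has an image of measure zero (Hirsch, 1976, Chapter 3, Section 1). The image of $H$ contains the open set $\Theta$, so $d+\dim O(q)\ge p(q+1)$, and the derivative is bijective. By the inverse function theorem, $H(B\times O(q))$ contains a neighbourhood of $(\Lambda_0,\Psi_0)$. Once $\Sigma(\theta)$ is close enough to $\Sigma_0$, strong identifiability puts a rotation of $g(\theta)$ in that neighbourhood. $\square$

*Proof of Theorem 5.2.* For $x=(\Lambda,\Psi)\in\Theta$, put $f_S(x)=F(S,\Lambda\Lambda^\top+\Psi)$. This function is smooth jointly in $(S,x)$.

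*i) Quadratic growth.* Let $D$ be the derivative of $x\mapsto\Lambda\Lambda^\top+\Psi$ at $x_0=g(\theta_0)$. Since $\varphi(\gamma)=\frac12(\gamma-1)^2+o((\gamma-1)^2)$, identity (1) gives

$$
f_{\Sigma_0}(x_0+h)=\omega(h)+o(\|h\|^2),
\qquad \omega(h)=\tfrac12\big\|\Sigma_0^{-1/2}(Dh)\Sigma_0^{-1/2}\big\|^2 .
$$

So $2\omega$ is the Hessian form of $f_{\Sigma_0}$ at $x_0$. Because $J=D\,g'(\theta_0)$ is injective, there is an $m>0$ with $\omega(g'(\theta_0)v)\ge2m\|v\|^2$ for all $v$.

Let $S\to\Sigma_0$ and $u,w\to\theta_0$, subject to $\nabla f_S(g(u))=0$. Continuity of $g'$ gives $g(w)-g(u)=g'(\theta_0)(w-u)+o(\|w-u\|)$. Taylor's theorem at $g(u)$ and continuity of the Hessian then give

$$
f_S(g(w))-f_S(g(u))=\omega\big(g'(\theta_0)(w-u)\big)+o(\|w-u\|^2).
$$

Hence there is a closed ball $B$, centred at $\theta_0$ and interior to $\bar\Theta$, such that for all $S$ near $\Sigma_0$ and all $u,w\in B$,

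$$
\nabla f_S(g(u))=0\quad\Longrightarrow\quad f_S(g(w))-f_S(g(u))\ge m\|w-u\|^2. \tag{S2}
$$

Let $L$ be a Lipschitz constant for $P$ on $B$.

*ii) Localisation.* By N1) and N4), $(S,c_n/n)\to(\Sigma_0,0)$ in probability. The following statements hold whenever this pair is close enough to its limit, and so with probability tending to one.

By (S1) and Lemma 2, every $\theta$ with $\ell^*(\theta;S)\ge\ell^*(\theta_0;S)$ is equivalent to a point of $B$, at which $\ell^*$ has the same value. Taking the penalty to be zero shows that the same is true of $\ell$. A maximiser of $\ell$ over the compact set $B$ is therefore a global maximiser, so an ML estimate exists. Moreover, any $\hat\theta$ and $\tilde\theta$ are equivalent to an ML estimate $u\in B$ and an MPL estimate $w\in B$, respectively. Choose $Q_1,Q_2$ with $\Lambda(\tilde\theta)Q_1=\Lambda(w)$ and $\Lambda(\hat\theta)Q_2=\Lambda(u)$.

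*iii) Comparison.* As $\bar\Theta$ covers the model, $g(u)$ minimises $f_S$ on the open set $\Theta$, so $\nabla f_S(g(u))=0$. Combining (S2) with $\ell^*(w;S)\ge\ell^*(u;S)$ gives

$$
m\|w-u\|^2\le f_S(g(w))-f_S(g(u))\le\frac{2c_n}{n}\{P(w)-P(u)\}\le\frac{2Lc_n}{n}\|w-u\|.
$$

Thus $\|w-u\|\le2Lc_n/(mn)$, and (6) follows because $g$ is Lipschitz on $B$.

Finally, apply (S2) with $\Sigma_0$ and $\theta_0$ in place of $S$ and $u$. It gives $m\|w-\theta_0\|^2\le F(\Sigma_0,\Sigma(w))$, and the right-hand side tends to zero in probability by (S1). Hence $(\Lambda(\tilde\theta)Q_1,\Psi(\tilde\theta))=g(w)\to(\Lambda_0,\Psi_0)$ in probability.

Under N2\*), (S1) places the points considered in step ii) in $B$ directly. The same argument then applies with $u=\hat\theta$ and $w=\tilde\theta$. $\square$
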